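\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[a4paper,text={6.0in,9.0in},centering,includefoot,foot=0.6in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks[1]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}

\title{On the Helmholtz equation on complex stretched grids: pollution, lower bounds, and the critical angle $\pi/6$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a logarithmic factor, how far a complex stretching of the interior grid can reduce the number of points that the Shortley-Weller scheme needs for waves in a homogeneous medium. We consider grids from $0$ to $1$ that stay within $1/k$ of the real axis and whose mesh widths have arguments in $[-\theta,\theta]$, with $\theta<\pi/2$. We require that all waves with wave number at most $k$ are propagated to every node with a small fixed error. The least number of points is then of exact order $k^{3/2}$ for $\theta<\pi/6$ and $k^{5/4}$ for $\theta=\pi/6$. For $\theta>\pi/6$ it lies between $c\,k(\log k)^{1-2\theta/\pi}$ and $k(\log k)^{1+\delta}$, for every $\delta>0$ and large $k$. The lower bounds assume no periodicity or smoothness of the grid. On tensor products of the grids that give the upper bounds, the unmodified five-point scheme has accurate plane wave solutions in all directions.
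\end{abstract}

\section{Introduction}
The Helmholtz equation describes time-harmonic waves in acoustics and electromagnetics, as well as the outgoing waves of quantum mechanical break-up reactions. In these applications the domain often spans many wavelengths, and the phase error of a discretization accumulates across it. This is the \emph{pollution effect}. For the second order scheme with mesh width $h$ and wave number $k$ it forces $k^3h^2$ to be small \cite{BGT85,IB95}, so that the number of points per direction grows like $k^{3/2}$. The usual remedies change the scheme. One can tune the coefficients of a compact stencil \cite{St16}, although in two dimensions this cannot remove the effect on a uniform grid \cite{BS97}. One can also use finite elements whose degree grows like $\log k$, which does remove it \cite{MS10}.

Complex mesh widths entered these computations for another reason. Exterior complex scaling \cite{S79} and perfectly matched layers \cite{B94,CW94} absorb outgoing waves by bending the outer part of the domain into the complex plane. Reps, Vanroose and bin Zubair \cite{RVZ10} discretized such domains with the Shortley-Weller formula \cite{SW38}, for angles up to $\pi/6$, and proposed to stretch the \emph{interior} of the grid as well. In \cite{RVZ10,RV12} this \emph{complex stretched grid} serves as a preconditioner, while the problem itself keeps a real interior grid. The experiments in \cite{RVZ10} use the relaxed condition $kh<0.625$ and leave pollution aside. Even so, the size of the discrete problem is the first obstacle named in the outlook of that paper.

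There is evidence that the choice of mesh widths alone can improve accuracy. Druskin and Knizhnerman \cite{DK99} obtain exponential convergence at a boundary point from three-point schemes whose primary and dual steps are chosen independently. Closest to our work, Guddati, Druskin and Vaziri Astaneh \cite{GDV16} use linear elements of complex length and obtain exponential convergence at both ends of an interval. They integrate the elements with the midpoint rule, which makes all element propagators commute and leads to a Pad\'e problem. The mass matrix is then not diagonal, and the angles are dictated by the Pad\'e roots. The Shortley-Weller propagators do not commute. They are the steps of the St\"ormer-Verlet method, whose compositions with complex coefficients have been studied for time integration \cite{Ch03,CCDV09,HO09}. It is known there that order four requires, and is reached with, arguments $\pm\pi/6$. The standard recursive compositions leave the right half plane after order $14$, and order $16$ was reached by a numerical search \cite{BCCM13}. A method of fixed order still leaves a power of $k$ in the number of points per wavelength.

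In this paper we ask how much the complex stretched grid can gain when the stencil of \cite{RVZ10} is left as it is and only the nodes are moved. We drop the monotonicity of the stretching function, so that the grid can return to the real axis. Let $N_\theta(k,\eps)$ be the least number of mesh widths, with arguments in $[-\theta,\theta]$, of a grid from $0$ to $1$ that stays within $1/k$ of the real axis and propagates all waves $e^{\imath\xi z}$, $-k\le\xi\le k$, to every node with error at most $\eps$ (Definition~\ref{def:acc}). For fixed $\theta<\pi/2$, fixed small $\eps$, any $\delta>0$ and large $k$ we prove
\begin{equation}\label{eq:main}
\begin{array}{cl}
N_\theta(k,\eps)\asymp k^{3/2} & \text{if } \theta<\pi/6,\\[1mm]
N_\theta(k,\eps)\asymp k^{5/4} & \text{if } \theta=\pi/6,\\[1mm]
c\,k(\log k)^{1-2\theta/\pi}\le N_\theta(k,\eps)\le k(\log k)^{1+\delta} & \text{if } \theta>\pi/6.
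\end{array}
\end{equation}
Here $\asymp$ means equality up to constant factors. Thus, in the range of angles used in \cite{RVZ10}, no such grid does better than $k^{5/4}$. For every larger angle a logarithmic number of points per wavelength, raised to a power arbitrarily close to one, is enough, whereas a bounded number never is. To our knowledge, neither the lower bounds for arbitrary complex grids nor the nearly linear upper bound for this scheme were known.

Section~\ref{sec:domains} describes the grids and the accuracy requirement. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:model} treats periodic model grids and shows that the bounds for $\theta\le\pi/6$ are sharp, uniformly in $k$, $\eps$ and $\theta$. The grids for $\theta>\pi/6$ are constructed in Section~\ref{sec:mod}, and Section~\ref{sec:concl} lists what remains open.

\section{Interior complex stretched domains}\label{sec:domains}
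Let $0\le\theta<\pi/2$. A \emph{$\theta$-grid} is a sequence $z_0=0,z_1,\dots,z_N=1$ in $\mathbb{C}$ whose mesh widths $h_j=z_j-z_{j-1}$ are nonzero and satisfy $|\arg h_j|\le\theta$. For such a grid
\begin{equation}\label{eq:length}
1\le\sum_{j=1}^N|h_j|\le\frac1{\cos\theta}.
\end{equation}
The Shortley-Weller discretization of $u''+\xi^2u=0$ is
\begin{equation}\label{eq:SW}
(L_hu)_j+\xi^2u_j\equiv\frac{2}{h_j+h_{j+1}}\left(\frac{u_{j+1}-u_j}{h_{j+1}}-\frac{u_j-u_{j-1}}{h_j}\right)+\xi^2u_j=0 .
\end{equation}
For $\xi\ne0$ this equation says that the two expressions
\[
v_j=\frac{u_j-u_{j-1}}{\xi h_j}-\frac{\xi h_j}{2}u_j=\frac{u_{j+1}-u_j}{\xi h_{j+1}}+\frac{\xi h_{j+1}}{2}u_j
\]
agree. At an end point the available expression defines $v_j$. The number $v_j$ approximates $u'(z_j)/\xi$. The scheme is equivalent to $(u_j,v_j)^T=T(\xi h_j)(u_{j-1},v_{j-1})^T$, whereas the exact solution is propagated by $R(\xi h_j)$, where
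\[
T(t)=\begin{pmatrix}1-t^2/2&t\\-t+t^3/4&1-t^2/2\end{pmatrix},\qquad
R(t)=\begin{pmatrix}\cos t&\sin t\\-\sin t&\cos t\end{pmatrix}.
\]
Both matrices have determinant one, and $T(t)=R(t)+O(t^3)$. Matrix norms are spectral norms, and $\imath$ is the imaginary unit.

\begin{defn}[Accurate grid]\label{def:acc}
A $\theta$-grid is \emph{$(k,\eps)$-accurate} if for all $1\le j\le N$
\[
|\Im z_j|\le\frac1k\qquad\text{and}\qquad
\|T(\xi h_j)\cdots T(\xi h_1)-R(\xi z_j)\|\le\eps\quad\text{for all }\xi\in[-k,k].
\]
The least $N$ for which such a grid exists is denoted by $N_\theta(k,\eps)$.
\end{defn}

The first condition keeps $|e^{\imath\xi z_j}|$ between $1/e$ and $e$, so the grid neither damps nor amplifies the waves appreciably. The second condition involves a whole band of wave numbers, because that is what separation of variables produces in higher dimensions. Indeed, let $u^\xi$ solve \eqref{eq:SW} with $(u_0,v_0)=(1,\imath)$, and let $u^0\equiv1$. On an accurate grid $|u^\xi_j-e^{\imath\xi z_j}|\le\sqrt2\,\eps$. For every real vector with $\xi_1^2+\dots+\xi_d^2=k^2$, the product $u^{\xi_1}\otimes\dots\otimes u^{\xi_d}$ solves the $(2d+1)$-point Helmholtz scheme on the tensor product grid. For fixed $d$ it equals the corresponding plane wave up to $O(\eps)$ at every node.

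\begin{rem}[The role of the angle]
If $-L_hu=\lambda u$ with $u_0=u_N=0$ and $u\neq0$, summation by parts gives
\[
\sum_j\frac{|u_j-u_{j-1}|^2}{h_j}=\lambda\sum_j\frac{h_j+h_{j+1}}2|u_j|^2 .
\]
Hence $\lambda\neq0$ and $|\arg\lambda|\le2\theta$. For $\theta<\pi/4$, a range that includes all three cases of \eqref{eq:main}, the spectrum of the negative discrete Laplacian therefore lies in the open right half plane in every dimension.
\end{rem}

We will often use the amplitudes of the two traveling waves as coordinates. With the unitary matrix $P=2^{-1/2}\left(\begin{smallmatrix}1&-\imath\\1&\imath\end{smallmatrix}\right)$ one finds $PR(t)P^{-1}=\diag(e^{\imath t},e^{-\imath t})$ and $PT(t)P^{-1}=S(\imath t/2)$, where
\begin{equation}\label{eq:S}
S(y)=\begin{pmatrix}b(y)&y^3\\-y^3&b(-y)\end{pmatrix},\qquad b(y)=1+2y+2y^2+y^3 .
\end{equation}
Since $b(y)=(1+y)(1-y^3)/(1-y)$,
\begin{equation}\label{eq:logb}
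\log b(y)=2y-\tfrac13y^3+\tfrac25y^5+O(y^6).
\end{equation}
The higher terms of \eqref{eq:logb} are the phase error of one step, and the entries $\pm y^3$ are its reflection. We write $J=\diag(1,-1)$ and $X=PJP^{-1}=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

\section{Lower bounds for the discretized operator}\label{sec:lower}
On an irregular grid, repeated reflections could in principle compensate for the phase error. They are difficult to estimate for real $\xi$, where they are not damped. We therefore continue the error to complex $\xi$. Lemma~\ref{lem:cone} shows that this is possible. Theorem~\ref{thm:lower1} then treats the angles up to $\pi/6$, and Theorem~\ref{thm:lower2} treats all angles.

Put $s=\imath\xi$, $y_j=sh_j/2$ and
\[
V_j(s)=S(y_j)\cdots S(y_1),\qquad (A_j,B_j)^T=V_j(s)(1,0)^T,
\]
with $V_0=I$. On a $(k,\eps)$-accurate grid
\begin{equation}\label{eq:accV}
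\|V_j(s)-\diag(e^{sz_j},e^{-sz_j})\|\le\eps\qquad\text{for } s\in[-\imath k,\imath k].
\end{equation}
Let $Q=\{s:0\le\Re s\le k,\ |\Im s|\le k\}$ and $\nu=\eps^{1/3}$. In this section $k\ge1$, all constants depend only on $\theta$, and $\eps$ is at most a sufficiently small $\eps_0(\theta)>0$.

\begin{lem}\label{lem:cone}
On a $(k,\eps)$-accurate $\theta$-grid, $k|h_j|\le C\nu$ for all $j$. For $s\in Q$ we have $A_j\ne0$, and $r_j=B_j/A_j$ satisfies $|r_j|\le C\nu$. The function
\begin{equation}\label{eq:F}
F(s)=\sum_{j=1}^N\Big(\log\big(b(y_j)+y_j^3r_{j-1}\big)-2y_j\Big),
\end{equation}
with principal logarithms, is holomorphic near $Q$, and
\[
A_N=e^{s+F(s)},\qquad |F|\le Ck\ \text{ on }Q,\qquad |F|\le2\eps\ \text{ on }[-\imath k,\imath k].
\]
\end{lem}
\begin{proof}
Let $s_0\in[-\imath k,\imath k]$. By \eqref{eq:accV} and $\det V_j=1$, both $V_j(s_0)$ and its inverse are within $\eps$ of diagonal matrices of norm at most $e$. So the off-diagonal entries of $S(y_j)=V_jV_{j-1}^{-1}$ are $O(\eps)$ at $s=\imath k$. This gives $k|h_j|\le C\nu$.

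Now let $s=s_0+\sigma$ with $0\le\sigma\le k$, and put $Y_j=V_j(s_0)^{-1}V_j(s)(1,0)^T$. Then
\[
Y_j=V_{j-1}(s_0)^{-1}\,S(s_0h_j/2)^{-1}S(sh_j/2)\,V_{j-1}(s_0)\,Y_{j-1}.
\]
We have $S(y)=I+O(y)$, $S'(y)=2J+O(y)$ and $V_{j-1}(s_0)^{-1}JV_{j-1}(s_0)=J+O(\eps)$. Therefore
\[
Y_j=\big(I+\sigma h_j(J+E_j)\big)Y_{j-1},\qquad \|E_j\|\le C_1\nu .
\]
This recurrence has an invariant cone. Put $x=\sigma|h_j|$ and $\mu=4C_1\nu/\cos\theta$. For small $\eps$ we have $\mu\le1$ and $x\le\cos\theta$, so that $|1+\sigma h_j|\ge1+x\cos\theta$ and $|1-\sigma h_j|\le1-\frac12x\cos\theta$. Suppose that $Y_{j-1}=a(1,r)^T$ with $a\ne0$ and $|r|\le\mu$. The components of $Y_j$ then satisfy
\[
|Y_j^{(1)}|\ge|a|(1+x\cos\theta-2C_1\nu x)\ge|a|,\qquad
|Y_j^{(2)}|\le|a|\big(\mu-\tfrac12\mu x\cos\theta+2C_1\nu x\big)=\mu|a| .
\]
By induction every $Y_j$ has this form. Multiplication by $V_j(s_0)$ gives $A_j\ne0$ and $|r_j|\le C\nu$.

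Finally $A_j=(b(y_j)+y_j^3r_{j-1})A_{j-1}$, the factors are close to one, and $\sum2y_j=s$. Thus $F$ is holomorphic and $A_N=e^{s+F}$. Each term in \eqref{eq:F} is $O(|y_j|)$, so $|F|\le Ck$ by \eqref{eq:length}. On $[-\imath k,\imath k]$ we have $|e^F-1|\le\eps$. Since $F(0)=0$, continuity gives $|F|\le2\eps$ there.
\end{proof}

Let $\mathfrak T$ be the open triangle with vertices $-\imath$, $\imath$ and $1$. We use the two-constants theorem \cite[Section~4.3]{Ra95} in the following form. For every compact set $E\subset\mathfrak T$ there is a $\beta\in(0,1)$ such that
\begin{equation}\label{eq:twoconst}
|G|\le M_0^{\beta}M_1^{1-\beta}\quad\text{on }E
\end{equation}
whenever $G$ is holomorphic in $\mathfrak T$ and continuous on its closure, $|G|\le M_1$ on $\partial\mathfrak T$, and $|G|\le M_0\le M_1$ on the side $[-\imath,\imath]$.

\begin{thm}\label{thm:lower1}
There are absolute constants $c,C,\eps_0>0$ with the following property. If $0\le\theta\le\pi/6$, $k\ge1$ and $0<\eps\le\eps_0$, then every $(k,\eps)$-accurate $\theta$-grid satisfies
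\begin{equation}\label{eq:moments}
\Big|\sum_j(kh_j)^3\Big|+\sum_j|kh_j|^5\le C\eps .
\end{equation}
Moreover $N_\theta(k,\eps)\ge c\,\mathcal N$, where
\begin{equation}\label{eq:calN}
\mathcal N=\left(\frac{k^3\cos3\theta}{\eps}\right)^{1/2}+\left(\frac{k^5}{\eps}\right)^{1/4}+\frac{k}{\eps^{1/3}} .
\end{equation}
\end{thm}
\begin{proof}
The grid is a $\pi/6$-grid, so Lemma~\ref{lem:cone} holds with absolute constants. Define
\[
\Gamma_l=\sum_j(kh_j/2)^l,\qquad \Gamma=\sum_j|kh_j/2|^5,\qquad \Theta=|\Gamma_3|+\Gamma .
\]
We first bound the contribution of the reflections to $F$. Let $s\in Q$ with $\sigma=\Re s>0$. From $b(\pm y)=e^{\pm2y}(1+O(y^3))$ and Lemma~\ref{lem:cone} we get
\[
r_j=\frac{b(-y_j)r_{j-1}-y_j^3}{b(y_j)+y_j^3r_{j-1}}=e^{-2sh_j}r_{j-1}-y_j^3\big(1+O(\nu)\big),\qquad r_0=0 .
\]
Write $x_j=\Re z_j$. Solving the recurrence and using $|\Im z_j|\le1/k$ gives
\[
\sum_j|y_j|^3|r_{j-1}|\le(1+C\nu)\,e^{4|\Im s|/k}\sum_{i<j}|y_i|^3|y_j|^3e^{-2\sigma(x_{j-1}-x_i)} .
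\]
We have $|y_j|\le|s|(x_j-x_{j-1})/\sqrt3$ and $\sigma|h_j|\le C\nu$. Comparison with $\int_0^\infty e^{-2\sigma x}dx$ shows that for fixed $i$, respectively fixed $j$,
\[
\sum_{j>i}|y_j|e^{-2\sigma(x_{j-1}-x_i)},\ \ \sum_{i<j}|y_i|e^{-2\sigma(x_{j-1}-x_i)}\ \le\ (1+C\nu)\frac{|s|}{2\sqrt3\,\sigma}.
\]
With $|y_i|^3|y_j|^3\le\frac12(|y_i|^5|y_j|+|y_i||y_j|^5)$ it follows that
\[
\sum_j|y_j|^3|r_{j-1}|\le(1+C\nu)\,e^{4|\Im s|/k}\frac{|s|}{2\sqrt3\,\sigma}\sum_j|y_j|^5 .
\]
By \eqref{eq:logb}, the $j$-th term of \eqref{eq:F} is $-\frac13y_j^3+\frac25y_j^5+O(\nu|y_j|^5)+y_j^3r_{j-1}(1+O(\nu))$. Since $1/(2\sqrt3)<3/10$, we obtain for small $\eps$
\begin{equation}\label{eq:Fexp}
\Big|F(kw)+\tfrac13\Gamma_3w^3-\tfrac25\Gamma_5w^5\Big|\le\frac3{10}\,e^{4|\Im w|}\frac{|w|^6}{\Re w}\,\Gamma,
\qquad w\in\overline{\mathfrak T},\ \Re w>0 .
\end{equation}

Next we show that the reflections are too weak to cancel the phase error at $w=\frac12$. For $|\phi|\le\pi/6$ put $x=\pi/6-|\phi|$. Then $\cos5\phi\le-\frac{\sqrt3}2+5x$ and $\cos3\phi=\sin3x\ge6x/\pi$. Hence $\cos5\phi\le-\frac{\sqrt3}2+3\cos3\phi$. Applied to $\phi=\arg h_j$ this gives
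\[
\Re\Gamma_3\ge0,\qquad \Re\Gamma_5\le-\tfrac{\sqrt3}2\Gamma+C\nu^2\,\Re\Gamma_3 .
\]
So \eqref{eq:Fexp} yields
\[
-\Re F(k/2)\ge\Big(\frac1{24}-C\nu^2\Big)\Re\Gamma_3+\frac1{32}\Big(\frac{\sqrt3}5-\frac3{10}\Big)\Gamma .
\]
Both brackets are positive. Thus $\Gamma\le C|F(k/2)|$, and a second use of \eqref{eq:Fexp} gives
\begin{equation}\label{eq:Theta}
\Theta\le C|F(k/2)| .
\end{equation}

For the opposite bound we may assume $\Theta\ge\eps$. Let $G(w)=(1+w^2)F(kw)$. On $[-\imath,\imath]$ we have $|G|\le2\eps$. On the other two sides of $\mathfrak T$ we have $|1+w^2|\le2\sqrt2\,\Re w$, so $|G|\le C\Theta$ by \eqref{eq:Fexp}. Now \eqref{eq:twoconst} and \eqref{eq:Theta} give $\Theta\le C\eps^\beta\Theta^{1-\beta}$. This proves \eqref{eq:moments}.

By H\"older's inequality and \eqref{eq:length}, $\sum|h_j|^l\ge N^{1-l}$. Also $\Re h_j^3\ge|h_j|^3\cos3\theta$. So \eqref{eq:moments} implies $k^3N^{-2}\cos3\theta\le C\eps$ and $k^5N^{-4}\le C\eps$. The bound $k|h_j|\le C\nu$ gives $N\ge ck/\nu$.
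\end{proof}

For $\theta>\pi/6$ the cubes and the fifth powers of the mesh widths can both cancel, and a different argument is needed. It rests on a positivity property that is classical for electrical ladder networks.

\begin{lem}\label{lem:ladder}
For every $\theta$-grid there is a holomorphic function $\ell$ on $\Sigma=\{s\ne0:|\arg s|<\pi/2-\theta\}$ such that $A_N=e^{\ell}$ and
\[
|\ell(s)|\le\frac{2|s|}{\cos\theta},\qquad \Re\ell(s)\le3N\log\Big(1+\frac{|s|}{N\cos\theta}\Big).
\]
\end{lem}
\begin{proof}
In the variables $u=A+B$ and $g=A-B$, the matrix $S(y)$ is the succession of the three substitutions
\[
g\leftarrow g+yu,\qquad u\leftarrow u+2yg,\qquad g\leftarrow g+yu .
\]
We start from $u=g=1$. Each substitution adds a number $\tilde y\in\{y_j,2y_j\}$ to the ratio $Z=g/u$ or $Z=u/g$. For $s\in\Sigma$ we have $\Re\tilde y>0$, so both ratios remain in the open right half plane. The substitution multiplies $A=(u+g)/2$ by
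\[
1+\frac{\tilde y}{1+Z}=\exp\int_0^1\frac{\tilde y\,dx}{1+Z+x\tilde y}.
\]
The integral has modulus at most $|\tilde y|$, and the factor has modulus at most $1+|\tilde y|$. Let $\ell$ be the sum of the $3N$ integrals. By \eqref{eq:length}, $\sum|\tilde y|\le2|s|/\cos\theta$. This gives the first bound, and the concavity of the logarithm gives the second.
\end{proof}

\begin{thm}\label{thm:lower2}
For every $0\le\theta<\pi/2$ there are $c,\eps_0>0$ such that
\[
N_\theta(k,\eps)\ge c\,k(\log k)^{1-2\theta/\pi}\qquad\text{for all }k\ge1\text{ and }0<\eps\le\eps_0 .
\]
\end{thm}
\begin{proof}
Consider a $(k,\eps)$-accurate $\theta$-grid. By Lemma~\ref{lem:cone} we have $N\ge k$. On the convex set $\Sigma\cap k\mathfrak T$, the continuous function $\ell(s)-s-F(s)$ takes values in $2\pi\imath\mathbb{Z}$ and tends to zero as $s\downarrow0$. So it vanishes.

Let $\alpha=\pi/(\pi-2\theta)$ and define, for $\Re w>0$,
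\[
G(w)=\frac{\ell(s)}{s}-1,\qquad s=kw^{1/\alpha}\in\Sigma .
\]
By Lemma~\ref{lem:ladder}, $|G|\le C$. Choose $0<w_0\le\frac13$ so small that $w\mapsto w^{1/\alpha}$ maps the closed disk $\mathcal D=\{|w-w_0|\le\frac12|w+w_0|\}$ into $\mathfrak T$. We apply \eqref{eq:twoconst} to $F(k\,\cdot)$ with $M_0=1$ and $M_1=Ck$. This shows that $|G|\le Ck^{-\beta}$ on $\mathcal D$. Hadamard's three circles theorem in the variable $(w-w_0)/(w+w_0)$, together with $\log\frac{w+w_0}{w-w_0}\ge2w_0/w$, now gives
\begin{equation}\label{eq:3circ}
|G(w)|\le Ck^{-2\beta w_0/w}\qquad\text{for real } w\ge3w_0 .
\end{equation}

Fix $C_2\ge1$ with $3\log(1+C_2/\cos\theta)\le C_2/2$. At $s=C_2N$, Lemma~\ref{lem:ladder} gives $\Re\ell(s)\le s/2$. Hence $|G(w)|\ge\frac12$ at $w=(C_2N/k)^\alpha\ge1$. Comparison with \eqref{eq:3circ} shows that $(C_2N/k)^\alpha\ge c\log k$.
\end{proof}

\section{The model grids}\label{sec:model}
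Our model grids repeat one pattern of mesh widths. A \emph{cell} is a vector $\gamma=(\gamma_1,\dots,\gamma_p)\in\mathbb{C}^p$ with $p$ even, $\sum\gamma_i=1$ and $\gamma_i=\gamma_{p+1-i}$. We write
\[
T_\gamma(t)=T(\gamma_pt)\cdots T(\gamma_1t),\qquad p_l=\sum_i\gamma_i^l,\qquad D(\zeta)=\diag(e^{\zeta/2},e^{-\zeta/2}).
\]
The following normal form is familiar from splitting methods for the harmonic oscillator \cite{BCM08}.

\begin{lem}\label{lem:normal}
For every cell, the two diagonal entries of $T_\gamma$ are equal and even in $t$. Near $t=0$,
\[
T_\gamma(t)=D(\zeta)R(\Phi)D(-\zeta),
\]
where $\Phi$ is odd in $t$, $\zeta$ is even in $t$, and both are locally holomorphic in $(t,\gamma)$. Furthermore
\begin{equation}\label{eq:normal}
\Phi=t+\kappa t^3+\chi t^5+O(t^7),\quad \zeta=3\kappa t^2+O(t^4),\quad
\kappa=\frac{p_3}{24},\quad \chi=\frac{p_5}{80}-\frac{p_3^2}{128}.
\end{equation}
\end{lem}
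\begin{proof}
We have $JT(t)J=T(-t)=T(t)^{-1}$, and the symmetry of $\gamma$ transfers both identities to $T_\gamma$. So the diagonal entries of $T_\gamma$ are equal and even, and its off-diagonal entries $T_{12}=t+O(t^3)$ and $T_{21}=-t+O(t^3)$ are odd. Define $\zeta$ and $\Phi$, vanishing at $t=0$, by $e^{2\zeta}=-T_{12}/T_{21}$ and $\sin\Phi=e^{-\zeta}T_{12}$. The factorization follows from $\det T_\gamma=1$.

The first row of $PT_\gamma P^{-1}$ can be computed from this factorization and also from \eqref{eq:S} and \eqref{eq:logb}. The comparison gives
\begin{align*}
\cos\Phi+\imath\cosh\zeta\sin\Phi&=\exp\Big(\imath\big(t+\tfrac1{24}p_3t^3+\tfrac1{80}p_5t^5\big)\Big)+O(t^6),\\
-\imath\sinh\zeta\sin\Phi&=-\tfrac{\imath}8p_3t^3+O(t^4).
\end{align*}
The second equation gives the expansion of $\zeta$. The left side of the first is then $e^{\imath\Phi}+\imath p_3^2t^5/128+O(t^7)$, which gives the expansion of $\Phi$.
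\end{proof}

We say that a cell has \emph{order} $m$ if $\Phi=t+O(t^{m+1})$.

\subsection{Zigzag grids for angles up to $\pi/6$}
The lower bound of Theorem~\ref{thm:lower1} is attained by a zigzag. At $\theta=\pi/6$ its cell is the fourth order composition of \cite{CCDV09,HO09}.

\begin{thm}\label{thm:upper1}
There is an absolute constant $C$ such that $N_\theta(k,\eps)\le C\mathcal N$, with $\mathcal N$ as in \eqref{eq:calN}, for all $0\le\theta\le\pi/6$, $k\ge1$ and $0<\eps\le1$.
\end{thm}
\begin{proof}
Let $\gamma=(g,\bar g,\bar g,g)$ with $g=(1+\imath\tan\theta)/4$, so that $p_3=4|g|^3\cos3\theta$. Take $n\ge k$ copies of $\gamma/n$ as mesh widths. Then $|\Im z_j|\le1/k$. With $t=\xi/n$, the propagator over $j$ cells is $D(\zeta)R(j\Phi)D(-\zeta)$, and an incomplete cell adds an error $O(t^3)$. The expansions \eqref{eq:normal} are uniform in $\theta$. So the error at every node is at most
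\[
C\big(n|\Phi-t|+|\zeta|+|t|^3\big)\le C'\left(\frac{k^3\cos3\theta}{n^2}+\frac{k^5}{n^4}+\frac{k^3}{n^3}\right),
\]
as long as the right side is small. It suffices to take for $n$ a large multiple of $\mathcal N$.
\end{proof}

\begin{rem}[Size of the effect]
For the two widths $\frac12\pm\frac{\imath}{2\sqrt3}$, which have arguments $\pm\pi/6$, half the trace of the propagator is exactly $1-t^2/2+t^4/24$. The first model problem of \cite{RVZ10} has $k=160$ and $256$ steps per direction. For these values the phase error across the domain is $512\arcsin(5/16)-160\approx2.73$ on the real grid. With the same number of steps, alternating between these two widths, its modulus is about $0.70$.
\end{rem}

\subsection{Sixth order cells for angles above $\pi/6$}
From now on $\theta\in(\pi/6,\pi/2)$ is fixed. A cell is \emph{admissible} if its entries are nonzero and $|\arg\gamma_i|<\theta$.

\begin{lem}\label{lem:six}
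There is an admissible cell of order six. Every admissible cell $\gamma$ of order at least six belongs to a holomorphic family of admissible cells $\gamma(\kappa,\chi)$, defined near $(0,0)\in\mathbb{C}^2$, such that $\gamma(0,0)=\gamma$ and the coefficients in \eqref{eq:normal} are the parameters $\kappa$ and $\chi$.
\end{lem}
\begin{proof}
By \eqref{eq:normal}, order six means $p_3=p_5=0$. For $\pi/6<\phi<\min(\theta,\pi/5)$ both $\cos3\phi$ and $\cos5\phi$ are negative, and $|\cos5\phi|^3/|\cos3\phi|^5\to\infty$ as $\phi\downarrow\pi/6$. Choose $\phi$ in this interval such that the quotient equals $4M^2$ for a positive integer $M$. Then $x=(2M|\cos3\phi|)^{1/3}$ satisfies $x^5=2M|\cos5\phi|$. So the list made of $x$ and of $M$ copies of each of $e^{\pm\imath\phi}$ has vanishing sums of third and fifth powers. Append its mirror image and divide by the total, which is positive.

For the second claim, note that $\gamma$ has at least three different entries. Otherwise $p_3=p_5=0$ would be a nonsingular Vandermonde system for the multiplicities, because different numbers in the right half plane have different squares. Vary three different entries together with their mirror images. The Jacobian of $(p_1,p_3,p_5)$ is a nonzero multiple of the Vandermonde determinant of their squares. By the inverse function theorem we can keep $p_1=1$ and prescribe $(p_3,p_5)$, or equivalently $(\kappa,\chi)$.
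\end{proof}

\section{Modulated grids}\label{sec:mod}
Lemma~\ref{lem:six} gives direct control over two terms of the phase error. To remove about $\log k$ further terms without leaving the sector, we let $\kappa$ vary slightly along a block of $n$ cells. Each Fourier mode of this modulation reflects a wave twice and so changes its phase by a rational function of the wave number. This is a discrete form of the second order perturbation of the Hill discriminant \cite{MW66}. The amplitudes are complex, so the residues of these rational functions can be chosen freely.

For integers $q\ge1$ and $n>16q^3$ we set
\[
K=8q^3,\qquad \omega_l=\frac{\pi l}{n},\qquad \tau_l=\omega_l^2,\qquad \rho=\frac{\pi(K+\frac12)}{n},\qquad t_0=\frac{2\pi q^2}{n}.
\]

\subsection{Rational interpolation with prescribed poles}
Let $\mathcal M$ be the space of functions that are meromorphic near the disk $|\tau|\le\rho^2$, with at most a double pole at $0$, at most simple poles at $\tau_1,\dots,\tau_K$, and no other poles. Let $\mathcal R\subset\mathcal M$ consist of the functions
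\[
g(\tau)=\frac{g_{-2}}{\tau^2}+\frac{g_{-1}}{\tau}+\sum_{l=1}^K\frac{g_l}{\tau-\tau_l},\qquad\text{with}\quad \|g\|=|g_{-2}|+|g_{-1}|+\sum_{l=1}^K|g_l| .
\]
For $f\in\mathcal M$, let $f_{\rm p}\in\mathcal R$ be the sum of its principal parts, and let $|f|_\rho$ be its maximal modulus on $|\tau|=\rho^2$. In the next lemma we select integers whose reciprocals are well conditioned extrapolation nodes. The same device is used for multiproduct formulas in \cite{LKW19}.

\begin{lem}\label{lem:interp}
There is a linear projection $\Pi$ of $\mathcal M$ onto $\mathcal R$ such that, with an absolute constant $C$,
\begin{align}
\|\Pi f\|&\le\|f_{\rm p}\|+C\rho^2|f|_\rho,\label{eq:Pi1}\\
|(f-\Pi f)(\tau)|&\le C|f|_\rho\left(\frac{|\tau|}{3t_0^2}\right)^q\qquad\text{for }|\tau|\le t_0^2.\label{eq:Pi2}
\end{align}
\end{lem}
\begin{proof}
For $1\le i\le q$ let $l_i=\lfloor K/(2i)\rfloor$ and $x_i=K/(2l_i)$. Then $i\le x_i\le i+4i^2/K\le i+1/(2q)$. In particular the $l_i$ are different. Also $4t_0^2=\tau_{l_q}\le\tau_{l_i}\le\rho^2/(4i^2)$. Define
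\[
W(\tau)=\prod_{i=1}^q\Big(1-\frac{\tau_{l_i}}{\tau}\Big),\qquad
I_f(\tau)=\frac1{2\pi\imath}\oint_{|\mu|=\rho^2}\frac{W(\mu)f(\mu)}{\mu-\tau}\,d\mu,\qquad
\Pi f=f-\frac{I_f}{W}.
\]
If $f\in\mathcal R$, the integrand is holomorphic outside the circle and is $O(\mu^{-2})$ at infinity. So $I_f=0$ and $\Pi f=f$. If $f$ is holomorphic, Cauchy's formula gives
\[
\Pi f(\tau)=\frac1{2\pi\imath}\oint_{|\mu|=\rho^2}\frac{1-W(\mu)/W(\tau)}{\mu-\tau}f(\mu)\,d\mu .
\]
The kernel is rational in $\tau$, vanishes at infinity, and has only simple poles, at the $\tau_{l_i}$. So $\Pi f\in\mathcal R$. Hence $\Pi$ is a projection onto $\mathcal R$, and $\Pi f=f_{\rm p}-(I_f/W)_{\rm p}$.

On the circle, $|W|\le\prod(1+1/(4i^2))\le C$. So $|I_f|\le C|f|_\rho$ for $|\tau|\le\rho^2/4$. The residue of $1/W$ at $\tau_{l_j}$ is $\tau_{l_j}\prod_{i\ne j}x_i^2/(x_i^2-x_j^2)$, and
\[
\prod_{i\ne j}\frac{x_i^2}{|x_i^2-x_j^2|}\le\frac{(1+\frac1{2q})^{2q}}{(1-\frac1{2q})^{q}}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}
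\le2e\,\frac{2\,(q!)^2}{(q-j)!\,(q+j)!}\le4e .
\]
Since $\sum_j\tau_{l_j}\le\rho^2$, this proves \eqref{eq:Pi1}. For $|\tau|\le t_0^2$ we have $|\tau-\tau_{l_i}|\ge3t_0^2$, which proves \eqref{eq:Pi2}.
\end{proof}

\subsection{Raising the order of a cell}
\begin{lem}\label{lem:raise}
Let $\gamma$ be an admissible cell of order $m\ge6$. There is a constant $C$, depending only on $\gamma$, $m$ and $\theta$, with the following property. For every $q\ge1$ there is an integer $n>2K$ with
\begin{equation}\label{eq:nrho}
n\le CK^{1+30/(m-4)},\qquad \rho\le K^{-30/(m-4)},
\end{equation}
and there are admissible cells $\gamma^{(j)}=\gamma^{(n+1-j)}$, $1\le j\le n$, each with as many entries as $\gamma$, such that the products $M_j=T_{\gamma^{(j)}}\cdots T_{\gamma^{(1)}}$ satisfy
\begin{align}
\|M_j(t)-R(jt)\|&\le C\rho^2e^{n|\Im t|}&&\text{for }|t|\le\rho,\ 1\le j\le n,\label{eq:partial}\\
|\tr M_n(t)-2\cos nt|&\le C\,3^{-q}\,|t/t_0|^{2q+7}\,|\sin nt|&&\text{for }|t|\le t_0.\label{eq:trace}
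\end{align}
\end{lem}
\begin{proof}
Let $n$ be the least integer for which $\rho\le c_0K^{-30/(m-4)}$. The small constant $c_0\le1$ is fixed at the end, and until then no constant depends on it. Put $\eta=\rho^{(m-4)/3}$. Then
\[
n\rho\le CK,\qquad K^{10}\eta\le c_0^{2/3},\qquad \rho^{m+1}=\eta^3\rho^5 .
\]

\emph{The modulation.} The unknown is a vector $x=(a_1,a_2,c_1,\dots,c_K)$ in the closure of
\[
\Omega=\Big\{x\in\mathbb{C}^{K+2}:\ |a_1|+|a_2|+\sum_{l=1}^K|c_l|^2<1\Big\}.
\]
With the family of Lemma~\ref{lem:six} we take $\gamma^{(j)}=\gamma(\kappa_j,\chi)$, where
\[
\kappa_j=\eta^2a_1+2\eta\sum_{l=1}^Kc_l\cos\big((2j-1)\omega_l\big),\qquad
\chi=\eta^2\Big(a_2-9\sum_{l=1}^Kc_l^2\Big).
\]
The sequence $\kappa_j$ has period $n$, and $\kappa_{n+1-j}=\kappa_j$. We have $|\kappa_j|\le3K\eta$ and $|\chi|\le9\eta^2$, so the cells are defined and admissible for small $c_0$. Furthermore, by orthogonality of the cosines and a direct estimate,
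\begin{equation}\label{eq:kappa}
\sum_{j=1}^n\kappa_j=n\eta^2a_1,\qquad \sum_{j=1}^n|\kappa_j|^2\le3n\eta^2,\qquad |\kappa_j-\kappa_{j+1}|\le4K\eta\rho .
\end{equation}
By Lemma~\ref{lem:normal} the family has
\[
\Phi=t+\kappa t^3+\chi t^5+t^7\Psi(t,\kappa,\chi),\qquad \zeta=3\kappa t^2+t^4\,\Xi(t,\kappa,\chi).
\]
Here $\Psi$ and $\Xi$ are holomorphic in a fixed neighborhood of the origin and even in $t$, and $t^7\Psi(t,0,0)=O(t^{m+1})$. Let $\Phi_j$ and $\zeta_j$ be the values at $(\kappa_j,\chi)$, and put $d_j=(\zeta_j-\zeta_{j+1})/2$. For $|t|\le\rho$, which we assume from now on, both $\Phi_j-t$ and $d_j$ are $O(K\eta\rho^3)$. So
\begin{equation}\label{eq:small}
\sum_{j=1}^n\big(|\Phi_j-t|+|d_j|\big)\le CK^2\eta\rho^2\le C\rho^2 .
\end{equation}
We have
\begin{equation}\label{eq:Mj}
M_j=D(\zeta_{j+1})\,\big[D(2d_j)R(\Phi_j)\big]\cdots\big[D(2d_1)R(\Phi_1)\big]\,D(-\zeta_1).
\end{equation}
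The $i$-th bracket is $(I+O(|d_i|+|\Phi_i-t|))R(t)$. Since $\|R(t)\|=e^{|\Im t|}$ and $\zeta_j=O(\rho^2)$, this proves \eqref{eq:partial} for every $x\in\overline\Omega$.

\emph{Expansion of the trace.} In this step, $\doteq$ denotes equality up to $O(K^6\eta^3\rho^4e^{n|\Im t|})$. For $j=n$ the two outer factors in \eqref{eq:Mj} cancel in the trace. After conjugation with $P$, the matrix $R(\Phi_j)$ is diagonal and $D(2d_j)$ becomes $I\cosh d_j+X\sinh d_j$. We expand the product in powers of the $d_j$. Terms of odd degree have trace zero. By \eqref{eq:small}, we commit an error $O((K^2\eta\rho^2)^3e^{n|\Im t|})$ if we drop the terms of degree at least four and replace each $\Phi_j$ by $t$ in those of degree two. Thus
\begin{equation}\label{eq:second}
\tr M_n\doteq2\cos\Big(\sum_j\Phi_j\Big)+\sum_{i,j=1}^nd_id_j\cos\big((n-2|i-j|)t\big).
\end{equation}

By Taylor's formula and \eqref{eq:kappa},
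\[
\sum_j\big(\Psi(t,\kappa_j,\chi)-\Psi(t,0,0)\big)=n\eta^2\varphi_1(t^2),
\]
where $\varphi_1$ is holomorphic and $|\varphi_1|\le C$. Also $nt^7\Psi(t,0,0)=O(K\eta^3\rho^4)$. In particular $\sum\Phi_j-nt=O(K\eta^2\rho^2)$, and the square of this quantity is negligible. So the first term of \eqref{eq:second} is
\begin{equation}\label{eq:first}
2\cos\Big(\sum_j\Phi_j\Big)\doteq2\cos nt-2n\eta^2\sin(nt)\Big(a_1t^3+\big(a_2-9\textstyle\sum_lc_l^2\big)t^5+t^7\varphi_1(t^2)\Big).
\end{equation}

For the second term let $Z(t)=\partial_\kappa\zeta(t,0,0)=3t^2+O(t^4)$. Then
\[
d_j=\tfrac12Z(t)(\kappa_j-\kappa_{j+1})+O(K^2\eta^2\rho^5),\qquad
\tfrac12(\kappa_j-\kappa_{j+1})=2\eta\sum_lc_l\sin\omega_l\,\sin(2j\omega_l).
\]
The remainder in $d_j$ changes the double sum by $O(K^5\eta^3\rho^6e^{n|\Im t|})$. The matrix with entries $\cos((n-2|i-j|)t)$ is symmetric and circulant. The vectors $(\sin2j\omega_l)_{j=1}^n$, $1\le l\le K$, are orthogonal eigenvectors of squared length $n/2$. Summing two geometric series gives their eigenvalues,
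\[
\sum_{j=0}^{n-1}\cos\big((n-2j)t\big)e^{2\imath j\omega_l}
=\frac{\sin nt}2\big(\cot(t-\omega_l)+\cot(t+\omega_l)\big)
=\frac{\sin nt\,\sin2t}{2(\sin^2t-\sin^2\omega_l)} .
\]
Consequently
\begin{equation}\label{eq:double}
\sum_{i,j}d_id_j\cos\big((n-2|i-j|)t\big)\doteq
n\eta^2\sin(nt)\,Z(t)^2\sin(2t)\sum_lc_l^2\left(\frac{\sin^2t}{\sin^2t-\sin^2\omega_l}-1\right).
\end{equation}

\emph{The equation for $x$.} The function $\tr M_n-2\cos nt$ is even and $O(t^3)$, hence $O(t^4)$. So with $\tau=t^2$,
\[
f(\tau)=\frac{\tr M_n(t)-2\cos nt}{n\eta^2\,t^7\sin nt}
\]
belongs to $\mathcal M$. We will solve $\Pi f=0$. We have $Z(t)^2\sin2t=18t^5+O(t^7)$, and
\[
\frac{Z(t)^2\sin(2t)\,\sin^2t}{t^7(\sin^2t-\sin^2\omega_l)}=\frac{H(\tau,\tau_l)}{\tau-\tau_l},
\]
where $H$ is holomorphic in a fixed neighborhood of $(0,0)$ and $H(0,0)=18$. We insert \eqref{eq:first} and \eqref{eq:double} in \eqref{eq:second}. The two terms $\pm18\tau^{-1}\sum c_l^2$ cancel, and we find
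\begin{equation}\label{eq:fdec}
f(\tau)=-\frac{2a_1}{\tau^2}-\frac{2a_2}{\tau}+\sum_l\frac{H(\tau_l,\tau_l)\,c_l^2}{\tau-\tau_l}+\varphi(\tau)+f_1(\tau).
\end{equation}
Here $\varphi$ is holomorphic with $|\varphi|\le C$. The function $f_1$ is the total error divided by $n\eta^2t^7\sin nt$, and it lies in $\mathcal M$ because all other terms do.

On the circles $|t|=\pi(l+\frac12)/n$, $0\le l\le K$, we have $|\sin nt|\ge c\,e^{n|\Im t|}$, and therefore
\[
|f_1|\le\frac{CK^6\eta\rho^4}{n|t|^7}\le\frac{CK^{10}\eta\,n^2}{(l+1)^7}.
\]
Integration over the innermost circle shows that both polar coefficients of $f_1$ at $\tau=0$ are $O(K^{10}\eta)$. The residue at $\tau_l$ is the difference of the integrals over two consecutive circles, so it is $O(K^{10}\eta\,l^{-5})$. The outermost circle gives $\rho^2|f_1|_\rho\le CK^{10}\eta$. By \eqref{eq:Pi1}, $\|\Pi f_1\|\le CK^{10}\eta$ and $\|\Pi\varphi\|\le C\rho^2$. Since $H(\tau_l,\tau_l)=18+O(\rho^2)$, we conclude from \eqref{eq:fdec} that
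\[
\|\Pi f-g_x\|\le C(\rho^2+K^{10}\eta),\qquad
g_x(\tau)=-\frac{2a_1}{\tau^2}-\frac{2a_2}{\tau}+\sum_l\frac{18c_l^2}{\tau-\tau_l}.
\]
Now fix $c_0$ so small that this bound is at most $1$. Then \eqref{eq:nrho} holds.

Identify $\mathcal R$ with $\mathbb{C}^{K+2}$. On $\partial\Omega$ we have $\|g_x\|\ge2$. The holomorphic map $x\mapsto g_x$ takes each small regular value $2^K$ times, so its Brouwer degree on $\Omega$ with respect to $0$ is $2^K$. The map $x\mapsto\Pi f$ is continuous, and the linear homotopy between the two maps has no zero on $\partial\Omega$. The two degrees are therefore equal, and $\Pi f=0$ for some $x\in\Omega$.

For this $x$ we have $f=f-\Pi f$. By \eqref{eq:partial}, $|f|_\rho\le C/(n\eta^2\rho^7)$. Now \eqref{eq:Pi2} and $t_0\le\rho$ give \eqref{eq:trace}.
\end{proof}

\subsection{Grids with logarithmic oversampling}
We use Lemma~\ref{lem:raise} twice. The first use produces a cell of high but fixed order. The second use, with $q$ of the size of $\log k$, produces the grid.

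\begin{thm}\label{thm:upper2}
Let $\pi/6<\theta<\pi/2$, $\delta>0$ and $\eps>0$. For all sufficiently large $k$,
\[
N_\theta(k,\eps)\le k(\log k)^{1+\delta}.
\]
The grid can be chosen so that $z_0,z_p,z_{2p},\dots$ are real and equidistant, where $p$ depends only on $\theta$ and $\delta$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:raise} to the sixth order cell of Lemma~\ref{lem:six}. The concatenation of $\gamma^{(1)},\dots,\gamma^{(n)}$, divided by $n$, is an admissible cell. By \eqref{eq:trace} it satisfies $\cos\Phi=\cos t+O(t^{2q+8})$, so it has order $2q+6$. Admissible cells of arbitrarily high order therefore exist. Fix one of order $m$ with $90/(m-4)<\delta$, and let $p$ be its number of entries.

Now apply Lemma~\ref{lem:raise} to this cell, with $q=\lceil\log k\rceil$. Let $n_b=\lceil k/q^2\rceil$. As mesh widths we take $n_b$ copies of the block $\gamma^{(1)},\dots,\gamma^{(n)}$, divided by $nn_b$. This is a $\theta$-grid, and its nodes $z_{jp}=j/(nn_b)$ are real. By \eqref{eq:nrho}, for large $k$,
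\[
N=pnn_b\le Ck\,q^{1+90/(m-4)}\le k(\log k)^{1+\delta}.
\]
As $k\to\infty$ we have $\rho\to0$ and $n_b3^{-q}\to0$. Since $k/(nn_b)\le q^2/n\le\rho$, we get $|\Im z_j|\le C\rho/k\le1/k$ for large $k$.

It remains to show that the errors of the blocks do not accumulate. For $\xi\in[-k,k]$ put $t=\xi/(nn_b)$ and $x=nt$, so that $|x|\le q^2$. By Lemma~\ref{lem:normal} we may write
\[
M_n=\begin{pmatrix}\alpha(x)&\beta_1(x)\\-\beta_2(x)&\alpha(x)\end{pmatrix},\qquad \beta_1\beta_2=1-\alpha^2 .
\]
The point $x$ lies in a complex disk $\mathcal D=\{|x-\pi l|\le2\}$, with $l\in\mathbb{Z}$, that is contained in $|x|\le nt_0$. On $\mathcal D$, \eqref{eq:partial} and \eqref{eq:trace} give
\[
\beta_i=\sin x+O(\rho^2),\qquad \alpha=\cos x+O(3^{-q}),\qquad \beta_1\beta_2=\sin^2x+O(3^{-q}|\sin x|).
\]
By Rouch\'e's theorem each $\beta_i$ has a zero in $\mathcal D$. At this zero $\sin x=O(3^{-q})$, so it lies within $O(3^{-q})$ of $\pi l$. Hence $\beta_i(\pi l)=O(3^{-q})$ for both $i=1$ and $i=2$.

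The functions $e_i=(\beta_i-\beta_i(\pi l))/\sin x$ are holomorphic on $\mathcal D$. On the boundary of $\mathcal D$, and so on all of $\mathcal D$ by the maximum principle,
\[
e_1=1+O(\rho^2+3^{-q}),\qquad e_1e_2=1+O(3^{-q}).
\]
With $\zeta=\log e_1$ it follows that $D(-\zeta)M_nD(\zeta)=R(x)+O(3^{-q})$. For real $x$ the matrix $R(x)$ is unitary, and so
\[
M_n^{\,i}=R(ix)+O(\rho^2+n_b3^{-q}),\qquad 0\le i\le n_b .
\]
The propagator to an arbitrary node is the product of such a power, at most one matrix $M_j$, and at most $p$ single steps. By \eqref{eq:partial} and $T(t)=R(t)+O(t^3)$, its error is $O(\rho^2+n_b3^{-q})$. This is smaller than $\eps$ for large $k$.
\end{proof}

Theorems~\ref{thm:lower1}, \ref{thm:lower2}, \ref{thm:upper1} and \ref{thm:upper2} together prove \eqref{eq:main}.

\section{Conclusions and outlook}\label{sec:concl}
We have studied the complex stretched grid of \cite{RVZ10} as a discretization in its own right. Under the accuracy requirement of Definition~\ref{def:acc}, the number of points needed by the Shortley-Weller scheme changes abruptly at the angle $\pi/6$. Up to this angle it is given by \eqref{eq:calN} within absolute constants, and a zigzag is optimal. Beyond it, the power of $k$ lost to pollution is replaced by a power of $\log k$, and this power cannot be zero.

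We have not determined the exponent of the logarithm. Our bounds place it between $1-2\theta/\pi$ and $1$. The grids of Section~\ref{sec:mod} come from a degree argument with large constants, and we have not computed them. The theorems concern the propagation of waves in a homogeneous medium. Stability estimates for multi-dimensional boundary value problems on these grids, their use with space dependent wave numbers, and the performance of multigrid on them remain to be studied.

\begin{thebibliography}{99}

\bibitem{BGT85}
A.~Bayliss, C.~I. Goldstein, and E.~Turkel.
\newblock On accuracy conditions for the numerical computation of waves.
\newblock {\em Journal of Computational Physics}, 59:396--404, 1985.

\bibitem{IB95}
F.~Ihlenburg and I.~Babu\v{s}ka.
\newblock Finite element solution of the Helmholtz equation with high wave number. Part I: The $h$-version of the FEM.
\newblock {\em Computers and Mathematics with Applications}, 30:9--37, 1995.

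\bibitem{St16}
C.~C. Stolk.
\newblock A dispersion minimizing scheme for the 3-D Helmholtz equation based on ray theory.
\newblock {\em Journal of Computational Physics}, 314:618--646, 2016.

\bibitem{BS97}
I.~Babu\v{s}ka and S.~A. Sauter.
\newblock Is the pollution effect of the FEM avoidable for the Helmholtz equation considering high wave numbers?
\newblock {\em SIAM Journal on Numerical Analysis}, 34:2392--2423, 1997.

\bibitem{MS10}
J.~M. Melenk and S.~Sauter.
\newblock Convergence analysis for finite element discretizations of the Helmholtz equation with Dirichlet-to-Neumann boundary conditions.
\newblock {\em Mathematics of Computation}, 79:1871--1914, 2010.

\bibitem{S79}
B.~Simon.
\newblock The definition of molecular resonance curves by the method of exterior complex scaling.
\newblock {\em Physics Letters A}, 71:211--214, 1979.

\bibitem{B94}
J.-P. B\'erenger.
\newblock A perfectly matched layer for the absorption of electromagnetic waves.
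\newblock {\em Journal of Computational Physics}, 114:185--200, 1994.

\bibitem{CW94}
W.~C. Chew and W.~H. Weedon.
\newblock A 3D perfectly matched medium from modified Maxwell's equations with stretched coordinates.
\newblock {\em Microwave and Optical Technology Letters}, 7:599--604, 1994.

\bibitem{RVZ10}
B.~Reps, W.~Vanroose, and H.~bin Zubair.
\newblock On the indefinite Helmholtz equation: complex stretched absorbing boundary layers, iterative analysis, and preconditioning.
\newblock {\em Journal of Computational Physics}, 229:8384--8405, 2010. arXiv:0912.0180.

\bibitem{SW38}
G.~H. Shortley and R.~Weller.
\newblock The numerical solution of Laplace's equation.
\newblock {\em Journal of Applied Physics}, 9:334--348, 1938.

\bibitem{RV12}
B.~Reps and W.~Vanroose.
\newblock Analyzing the wave number dependency of the convergence rate of a multigrid preconditioned Krylov method for the Helmholtz equation with an absorbing layer.
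\newblock {\em Numerical Linear Algebra with Applications}, 19:232--252, 2012. arXiv:1105.3047.

\bibitem{DK99}
V.~Druskin and L.~Knizhnerman.
\newblock Gaussian spectral rules for the three-point second differences: I. A two-point positive definite problem in a semi-infinite domain.
\newblock {\em SIAM Journal on Numerical Analysis}, 37:403--422, 1999.

\bibitem{GDV16}
M.~N. Guddati, V.~Druskin, and A.~Vaziri Astaneh.
\newblock Exponential convergence through linear finite element discretization of stratified subdomains.
\newblock {\em Journal of Computational Physics}, 322:429--447, 2016. arXiv:1507.05038.

\bibitem{Ch03}
J.~E. Chambers.
\newblock Symplectic integrators with complex time steps.
\newblock {\em The Astronomical Journal}, 126:1119--1126, 2003.

\bibitem{CCDV09}
F.~Castella, P.~Chartier, S.~Descombes, and G.~Vilmart.
\newblock Splitting methods with complex times for parabolic equations.
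\newblock {\em BIT Numerical Mathematics}, 49:487--508, 2009.

\bibitem{HO09}
E.~Hansen and A.~Ostermann.
\newblock High order splitting methods for analytic semigroups exist.
\newblock {\em BIT Numerical Mathematics}, 49:527--542, 2009.

\bibitem{BCCM13}
S.~Blanes, F.~Casas, P.~Chartier, and A.~Murua.
\newblock Optimized high-order splitting methods for some classes of parabolic equations.
\newblock {\em Mathematics of Computation}, 82:1559--1576, 2013. arXiv:1102.1622.

\bibitem{Ra95}
T.~Ransford.
\newblock {\em Potential Theory in the Complex Plane}.
\newblock Cambridge University Press, 1995.

\bibitem{BCM08}
S.~Blanes, F.~Casas, and A.~Murua.
\newblock On the linear stability of splitting methods.
\newblock {\em Foundations of Computational Mathematics}, 8:357--393, 2008.

\bibitem{MW66}
W.~Magnus and S.~Winkler.
\newblock {\em Hill's Equation}.
\newblock Interscience, 1966.

\bibitem{LKW19}
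G.~H. Low, V.~Kliuchnikov, and N.~Wiebe.
\newblock Well-conditioned multiproduct Hamiltonian simulation.
\newblock arXiv:1907.11679, 2019.

\end{thebibliography}
\end{document}
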